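\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Parity Law for Correlation Devices in Two-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Players seldom choose the correlations that connect them, and a given source of correlation may be of no use in a given game. A public coin creates new equilibrium outcomes in every game with several Nash equilibria. We ask which other correlation devices do the same. We consider two players, finitely many signals and actions, and regular (generic) games with more than one Nash equilibrium. We prove that a device supports an equilibrium with correlated actions in all such games if and only if it has an exact coarse-graining whose probability matrix has even rank. Thus every correlated pair of Ising spins has this property, however weak the coupling, while almost no device with three signals per player has it. Independent draws restore the property. For almost every device with $r\geq2$ signals per player, the number of draws needed is exactly the largest power of two that divides $r-1$. Parity plays no role if the games are also required to have a potential, as the Snowdrift game does. Then every device with dependent signals supports correlated play.
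\end{abstract}

\maketitle

\textit{Introduction - }Correlated signals allow players to coordinate without communicating \cite{aumann}. In the theory of correlated equilibria the device that produces the signals is tailored to the game, and much is known about what can be achieved in this way \cite{rudov,draisma}. Conversely, a game can be tailored to the device: almost every distribution is a strict correlated equilibrium of some game \cite{kizilkale}, even of one with common interests \cite{awaya}. In nature and in society, however, neither is designed for the other. Correia and Stoof \cite{correia} studied this situation by fixing both and letting the players respond freely to their signals. For the Snowdrift game with two signals per player, they found equilibria that exploit the device even when obeying it is not an equilibrium. These persist until the signals become exactly independent. This raises the question of whether the persistence is a property of the Snowdrift game or of the device. Which devices create new equilibria whatever the game? Some restriction on the game is needed, since even a public coin is useless if the Nash equilibrium is unique. We therefore ask for the devices that create new equilibria in all generic two-player games with several Nash equilibria, and we characterize them completely.

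The closest precedent that we know of is in the theory of sunspots. There, counting fixed-point indices gives sufficient conditions for a given Markov chain to drive fluctuations in a given economy \cite{azariadis,chiappori}. Links between sunspots, multiplicity and correlated equilibria are studied in Refs.~\cite{maskin,davila}. Our sufficiency proof borrows this way of counting. Our main contribution is a condition on the device alone that is also necessary.
\\

A device is a probability matrix $p_{\mu\nu}$, with $\mu\in S$ the private signal of player 1 and $\nu\in T$ that of player 2. The sets $S$ and $T$ are finite and each signal has positive probability. The \emph{rank} of the device is the rank of this matrix, which equals one precisely when the signals are independent. A game is a pair of finite payoff matrices $(A,B)$, whose size is unrelated to that of the device. In the response game, player 1 chooses action $a$ with probability $X_a(\mu)$ and player 2 chooses action $b$ with probability $Y_b(\nu)$. The outcome is the renormalized distribution \cite{correia}
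\begin{equation}\label{outcome}
p^R_{ab}=\sum_{\mu,\nu}X_a(\mu)Y_b(\nu)\,p_{\mu\nu}.
\end{equation}
A Nash equilibrium of the response game is a \emph{response equilibrium}. We say that the game \emph{uses} the device if $p^R$ is not a product distribution for some response equilibrium. Otherwise the equilibrium outcomes are just the Nash equilibria of the original game. We call a device \emph{universal} if it is used by every regular game with more than one Nash equilibrium. Regularity is the standard nondegeneracy condition recalled in Appendix~\ref{app:index}, and it holds for an open set of payoffs of full measure \cite{harsanyi}.

To state the answer, let both players merge their signals into blocks. The resulting device on the blocks is a \emph{factor} of $p$ if the coarse-graining is exact, meaning that each player's belief about the opponent's block depends on the own signal only through the own block. This is the deterministic case of Gossner's faithful reproduction of one device from another \cite{gossner}. Every device is a factor of itself.

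\begin{theorem}\label{main}
A device is universal if and only if it has a factor of even rank. If it has none, there is a nonempty open set of regular games, each with exactly three Nash equilibria, none of which uses the device.
\end{theorem}

Parity enters as follows. Each of the $N$ Nash equilibria of a regular game has an index $\pm1$, and the indices add up to one \cite{shapley,gul}. These equilibria survive in the response game, but a device of rank $r$ raises their indices to the power $r$. If the device is not used, we must therefore have
\begin{equation}\label{sumrule}
\sum_{\text{Nash equilibria}}(\text{index})^{r}=1.
\end{equation}
For even $r$ this forces $N=1$. For odd $r$ it always holds, and the harder half of the theorem is that Eq.~(\ref{sumrule}), applied to all factors, is the only obstruction. The fluctuations of a player's expectation around its mean span a space of dimension $r-1$. For odd $r$ its unit sphere carries a tangent vector field without zeros, and in Appendix~\ref{app:field} we find one that is compatible with all factors. In Appendix~\ref{app:game} we build a game whose payoffs turn any fluctuation along this field, so that no fluctuation can sustain itself.

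It is natural to try to repair a device by drawing from it several times. We write $p^{\otimes k}$ for the device that shows each player the own signals from $k$ independent draws.

\begin{theorem}\label{draws}
Let $r\geq2$, and let $k(r)$ be the largest power of two dividing $r-1$. If $p$ has rank $r$, then $p^{\otimes k}$ is universal for all $k\geq k(r)$. If $\min(|S|,|T|)=r$, then every $p$ outside a closed set of measure zero has rank $r$, and $p^{\otimes k}$ is not universal for any $k<k(r)$.
\end{theorem}

A generic device with $r$ signals per player is thus universal exactly when $r$ is even. One draw suffices for $r=1024$ and two are needed for $r=1023$, but $r=1025$ requires $1024$ draws.

Structured devices can have many factors. As an example, let the \emph{ladder} with $n$ states draw $m$ uniformly from $\{1,\dots,n\}$ and show $\lfloor m/2\rfloor$ to one player and $\lceil m/2\rceil$ to the other. For $n=3$ this is Aumann's device for the game of Chicken \cite{aumann}.

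\begin{corollary}
The ladder with $n$ states is universal if and only if $n$ is not a sum of two coprime squares.
\end{corollary}

Apart from the uncorrelated cases $n=1,2$, the ladders that fail are those with $n=5,10,13,17,25,\dots$. Theorem~\ref{draws} and the corollary are proved in Appendix~\ref{app:count}.

Finally, we return to games like the Snowdrift game. A game has a \emph{potential} \cite{monderer} if both payoffs agree with one common function, up to terms that depend only on the opponent's action. The players then behave as if they were lowering a single Hamiltonian.

\begin{theorem}\label{potential}
A regular potential game with more than one Nash equilibrium uses every device of rank at least two.
\end{theorem}

Here the Morse relations take the place of Eq.~(\ref{sumrule}), as we show at the end of Appendix~\ref{app:index}.
\\

\textit{Discussion - }For a symmetric device with signals $C$ and $D$, the curve $p_{DD}=(1-\sqrt{p_{CC}})^2$ on which the equilibria of Ref.~\cite{correia} end is the curve $\det p=0$, where the Ising coupling vanishes. By Theorem~\ref{main}, no regular game with several Nash equilibria can lose all its correlated response equilibria anywhere else. This includes the ferromagnetic side of the curve, because we do not require the two players to respond alike. By Theorem~\ref{potential}, the difference between two and three signals cannot be seen in the Snowdrift game or in any other potential game.

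Our results concern the existence of correlated outcomes, and do not say that these raise the payoffs. The games of Appendix~\ref{app:game} depend on the device, and the proof gives no bound on their size. It would be interesting to find the smallest regular game with several Nash equilibria that does not use the ladder with five states. It also remains open what replaces the rank for more than two players, for instance on networks \cite{networks}.

\onecolumngrid
\appendix

\section{Index Analysis of the Response Game}\label{app:index}

\subsection{Beliefs and Factors}

We give $\R^S$ and $\R^T$ the inner products $\langle f,f'\rangle=\E[ff']$. The conditional expectations
\begin{equation*}
(Pg)(\mu)=\E[g(\nu)\mid\mu],\qquad (Qf)(\nu)=\E[f(\mu)\mid\nu]
\end{equation*}
are adjoint to each other. For a device of rank $r$, the spaces $V=\operatorname{im}P$ and $W=\operatorname{im}Q$ have dimension $r$ and contain the constants. A hat denotes orthogonal projection on $V$ or $W$. Then $Q\hat f=Qf$ and $P\hat g=Pg$, and the maps $Q:V\to W$ and $P:W\to V$ are bijective. All these operators act componentwise on vector-valued functions, so $PY$ and $QX$ are the beliefs about the opponent's action. We fix a polynomial $\pi$ with $\lambda\pi(\lambda)=1$ for all nonzero eigenvalues $\lambda$ of $PQ$, so that
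\begin{equation}\label{inverse}
v=PQ\,\pi(PQ)v\quad(v\in V),\qquad w=QP\,\pi(QP)w\quad(w\in W).
\end{equation}

Partitions of a finite set correspond to algebras of functions that contain the constants. A factor is therefore a pair $F=(\mathcal A,\mathcal B)$ of such subalgebras of $\R^S$ and $\R^T$, with $P\mathcal B\subset\mathcal A$ and $Q\mathcal A\subset\mathcal B$. Its conditional expectations are the restrictions of $P$ and $Q$. Equation~(\ref{inverse}) gives $P\mathcal B=V\cap\mathcal A$, and so
\begin{equation}\label{rank}
\operatorname{rank}F=\dim(V\cap\mathcal A).
\end{equation}
If both players respond only to their blocks, the full signals give the same beliefs as the blocks. Hence a game that uses a factor of $p$ also uses $p$.

\subsection{Uncorrelated Response Equilibria}

Let $(x,y)$ be a Nash equilibrium of an $m\times n$ game, with supports $I$ and $J$. Let $Z_I$ be the space of vectors supported on $I$ whose entries add up to zero, and let $\Pi_I$ be the orthogonal projection on it. The equilibrium is \emph{regular} if the pure best replies to $y$ and $x$ are exactly $I$ and $J$, and the maps $A'=\Pi_IA:Z_J\to Z_I$ and $B'=\Pi_JB^{\mathsf T}:Z_I\to Z_J$ are bijective. A game is regular if all its Nash equilibria are. It then has finitely many, and all nearby games are regular with the same number of Nash equilibria \cite{harsanyi}.

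\begin{lemma}\label{product}
A response equilibrium $(X,Y)$ of a regular game has a product outcome if and only if $(\hat X,\hat Y)$ is constant. The constant is then a Nash equilibrium.
\end{lemma}

\begin{proof}
Since $p^R_{ab}=\langle X_a,PY_b\rangle$, the outcome is a product whenever $PY$ is constant. Conversely, let $p^R_{ab}=x_ay_b$, with supports $I$ and $J$. For all $a$ and $a'$,
\begin{equation*}
\E\big[X_a\,\big((APY)_a-(APY)_{a'}\big)\big]=x_a\big((Ay)_a-(Ay)_{a'}\big).
\end{equation*}
The quantity averaged on the left is nonnegative at every signal. Together with the same relation for player 2, this shows that $(x,y)$ is a Nash equilibrium. For $a,a'\in I$ the right side vanishes, so the averaged quantity vanishes at every signal. Some $a\in I$ is played at each signal $\mu$, and hence all actions in $I$ earn the same there. As $PY(\mu)$ is supported on $J$, this means $A'(PY(\mu)-y)=0$. Thus $PY=y$ and $\hat Y=y$. In the same way $\hat X=x$.
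\end{proof}

\begin{lemma}\label{open}
The regular games of a given size that do not use $p$ form an open set.
\end{lemma}

\begin{proof}
Suppose that games $(A^j,B^j)$ converge to such a game and have response equilibria $(X^j,Y^j)$ with non-product outcomes. A subsequence converges to a response equilibrium of the limit game. By Lemma~\ref{product}, $(\hat X^j,\hat Y^j)$ then tends to a Nash equilibrium $(x,y)$. For large $j$, actions outside its supports $I$ and $J$ are strictly inferior at all signals and are not played. The components of $\hat X^j$ then add up to one, vanish outside $I$ and are positive on $I$. So $\hat X^j$ is itself a response strategy. It earns the same against $Y^j$ as $X^j$ does, and is therefore optimal. Player 1 is thus indifferent on $I$ at every signal. Since $\Pi_IA^j$ is injective on $Z_J$ for large $j$, the belief $PY^j$ is constant. The outcome is then a product, a contradiction.
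\end{proof}

\subsection{Devices of Even Rank}

The projections $z=(\hat X,\hat Y)$ of all pairs of response strategies form a polytope $\mathcal C\subset V^m\times W^n$. The payoffs $\langle\hat X,AP\hat Y\rangle$ and $\langle\hat Y,B^{\mathsf T}Q\hat X\rangle$ depend only on $z$. With the slopes $\Lambda(v,w)=(APw,B^{\mathsf T}Qv)$, the pair $(X,Y)$ is a response equilibrium if and only if
\begin{equation}\label{stationary}
\langle\Lambda(z),z'-z\rangle\leq0\quad\text{for all }z'\in\mathcal C.
\end{equation}
We call such a point $z$ \emph{stationary}. Suppose that a regular game with $N$ Nash equilibria does not use $p$. By Lemma~\ref{product}, the stationary points are exactly these $N$ constants.

As in Ref.~\cite{gul}, let $\Phi(z)$ be the point of $\mathcal C$ nearest to $z+\Lambda(z)$. The fixed points of $\Phi$ are the stationary points. Since $\Phi$ maps $V^m\times W^n$ continuously into a compact convex set, their indices add up to one.

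Consider one of them, $z=(x,y)$. The nearest point of the probability simplex to a vector $u$ has entries $\max(u_a-\lambda,0)$, with $\lambda$ fixed by normalization. For $u=x+Ay$, regularity gives $u_a>\lambda$ on $I$ and $u_a<\lambda$ elsewhere. The nearest point to $x+Ay+e$ is therefore $x+\Pi_Ie$ for small $e$. We apply this at each signal, with $e\in V^m$. The resulting response strategy lies in $V^m$, and so it is also nearest among the projected strategies. Indeed, the condition $\langle u-u^*,X-u^*\rangle\leq0$ for a nearest point $u^*$ is unchanged when $X$ is replaced by $\hat X$, provided that $u,u^*\in V^m$. The same holds for player 2. Hence
\begin{equation*}
\Phi(z+e)=z+\Pi\big(e+\Lambda(e)\big)
\end{equation*}
for small $e\in V^m\times W^n$, where $\Pi$ projects on $\mathcal E=(V\otimes Z_I)\oplus(W\otimes Z_J)$.

The derivative $D\Phi$ has its image in $\mathcal E$, so $\det(1-D\Phi)$ can be computed on $\mathcal E$. In bases of singular vectors of $P:W\to V$, with singular values $\sigma_1,\dots,\sigma_r>0$, we find
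\begin{equation}
\det(1-D\Phi)=\prod_{i=1}^r\det(\sigma_iL),\qquad L=-\begin{pmatrix}0&A'\\B'&0\end{pmatrix},
\end{equation}
where an empty determinant equals one. The index of $z$ is thus $(\operatorname{sgn}\det L)^r$, which proves Eq.~(\ref{sumrule}). For even $r$ we get $N=1$. Every device of even rank is therefore universal, and so is every device with a factor of even rank. This is the first half of Theorem~\ref{main}.

\subsection{Potential Games}

We use the Morse relations on convex sets \cite{chang,corvellec} in the following form. Let a smooth function $\Psi$ on a compact convex polytope have finitely many stationary points, in the sense of Eq.~(\ref{stationary}) with $\Lambda=\nabla\Psi$. For each of them let $U_z$ be a small neighborhood of $z$ in $\{\Psi\geq\Psi(z)\}$, and suppose that the relative homology $H_*(U_z,U_z\setminus\{z\};\R)$ is finite dimensional. Then
\begin{equation}\label{morse}
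\sum_z\sum_j t^j\dim H_j(U_z,U_z\setminus\{z\};\R)=1+(1+t)R(t),
\end{equation}
where the polynomial $R$ has nonnegative coefficients.

To prove Theorem~\ref{potential}, we may take $A=B$, so that $\Lambda$ is the gradient of $\Psi(v,w)=\langle v,APw\rangle$. Suppose that the game does not use $p$, and let $z=(x,y)$ be a stationary point. On $\mathcal C$, the linear function $\ell=\langle\Lambda(z),\cdot\rangle$ is maximal exactly at the projections of the strategies supported on $I$ and $J$. These form a face with direction space $\mathcal E$, and $z$ lies in its relative interior. Near $z$, the points of $\mathcal C$ are therefore $z+e+u$, with $e\in\mathcal E$ and $u$ in a closed cone orthogonal to $\mathcal E$. On this cone $\ell(u)\leq-c\|u\|$ for some $c>0$.

For small $e$ and $u\neq0$, shrinking $u$ to zero thus strictly increases $\Psi$. In particular, the only point of $U_z$ with $e=0$ is $z$. The pair $(U_z,U_z\setminus\{z\})$ hence deformation retracts onto its part with $u=0$. There $\Psi(z+e)-\Psi(z)=\langle e_1,(P\otimes A')e_2\rangle$, which is a nondegenerate quadratic form with $d=r(|I|-1)$ positive and $d$ negative directions. The homology is that of a $d$-ball relative to its boundary, so $z$ contributes $t^d$ to Eq.~(\ref{morse}).

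All exponents on the left of Eq.~(\ref{morse}) are thus multiples of $r\geq2$. A nonzero $R$ would produce two consecutive exponents on the right. Hence $R=0$ and $N=1$, which proves Theorem~\ref{potential}.

\section{A Tangent Field Compatible with All Factors}\label{app:field}

In this appendix and the next, all factors of $p$ have odd rank. Let $V_0$ and $W_0$ consist of the elements of $V$ and $W$ with mean zero. For a factor $F=(\mathcal A,\mathcal B)$, the space $U_F=V_0\cap\mathcal A$ has even dimension by Eq.~(\ref{rank}). We denote its unit sphere by $\Sigma_F$.

An \emph{isomorphism} $\gamma:F\to F'$ is a pair of algebra isomorphisms that preserve expectations and commute with $P$ and $Q$. It is a relabeling of blocks that identifies the two coarse devices. It maps $U_F$ isometrically onto $U_{F'}$, and the factors contained in $F$ to those contained in $F'$.

\begin{lemma}\label{field}
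There is a continuous map $\tau:V_0\to V_0$ such that
(i) $\tau(v)\perp v$, and $\tau(v)\neq0$ for $v\neq0$;
(ii) $\tau(U_F)\subset U_F$ for every factor $F$;
(iii) $\tau(\gamma v)=\gamma\tau(v)$ for every isomorphism $\gamma:F\to F'$ and every $v\in U_F$.
\end{lemma}

\begin{proof}
We define $\tau$ on unit vectors and extend it by $\tau(\lambda v)=\lambda\tau(v)$ for $\lambda\geq0$. Intersections of factors are factors, so there is a smallest factor $F_v$ containing $v$. An isomorphism defined at $v$ restricts to an isomorphism $F_v\to F_{\gamma v}$. It is therefore enough to obtain (ii) and (iii) at $v$ for $F=F_v$.

For even $d$, let $\Omega_d$ be the set of unit vectors with $\dim U_{F_v}\leq d$. It is a finite union of spheres $\Sigma_F$, and $\Omega_0$ is empty. Suppose that $\tau$ has been constructed on $\Omega_{d-2}$, and take $F=F_v$ with $\dim U_F=d$. Put $\Sigma^\circ=\Sigma_F\setminus\Omega_{d-2}$. For $u\in\Sigma_F$ we have $F_u\subset F$. If $u\in\Sigma^\circ$, then $U_{F_u}=U_F$ contains $v$, and so $F_u=F$.

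This has two consequences. First, $\Sigma^\circ$ is obtained from $\Sigma_F$ by removing finitely many great subspheres of codimension at least two, so it is connected. Second, the finite group $\Gamma$ of automorphisms of $F$ acts freely on $\Sigma^\circ$. Indeed, the functions fixed by an automorphism form a factor, and this factor is all of $F$ if it contains a point of $\Sigma^\circ$. Thus $\Sigma^\circ/\Gamma$ is a connected manifold of dimension $d-1$.

If $d=2$, then $\Sigma^\circ=\Sigma_F$ and the quotient is a circle. We choose a tangent field without zeros on it and lift it to $\Sigma_F$.

If $d\geq4$, we extend $\tau$ from $\Sigma_F\cap\Omega_{d-2}$ to a continuous map $\Sigma_F\to U_F$, take its tangential part, and average over $\Gamma$. The result is a $\Gamma$-equivariant tangent field that extends $\tau$. Its zeros form a compact subset of $\Sigma^\circ$. It descends to $\Sigma^\circ/\Gamma$, where a perturbation with compact support leaves finitely many zeros. By the Poincar\'e--Hopf theorem on $\Sigma_F$, the sum of their indices times $|\Gamma|$ equals $\chi(\Sigma_F)$. This is zero because $\Sigma_F$ has odd dimension. In a connected manifold of dimension at least two, any finite set lies in the interior of an embedded ball. We enclose all zeros in such a ball. The field has degree zero on its boundary, so by Hopf's theorem it can be changed inside the ball into a field without zeros \cite{hirsch}. All changes have compact support, so the lifted field extends $\tau$ continuously to $\Sigma_F$.

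We do this for one such $F$ in each isomorphism class, and put $\tau=\gamma\tau\gamma^{-1}$ on $\Sigma_{F'}$ for $\gamma:F\to F'$. By equivariance this does not depend on $\gamma$, and by (iii) it agrees with the earlier definition on $\Omega_{d-2}$. The spheres of distinct factors treated in this step meet only in $\Omega_{d-2}$. We thus obtain a continuous field on $\Omega_d$ with all three properties, which completes the induction.
\end{proof}

\section{Games That Do Not Use the Device}\label{app:game}

We start from the coordination game in which the players choose spins $\alpha,\beta\in\{-1,1\}$ and both receive $\alpha\beta$. Let $f_1(\mu)$ and $f_2(\nu)$ be the mean spins. The pairs $z=(v,w)=(\hat f_1,\hat f_2)$ fill a polytope $\mathcal D\subset V\times W$, which has $0$ in its interior and diameter at most $2\sqrt2$. The slopes of the payoffs are $(Pw,Qv)$. We first deform these slopes until only three stationary points are left, and then realize the deformation by adding actions.

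Turning Hopf's theorem into a finite game is an idea from Refs.~\cite{govindan,oneill}. The additional difficulty here is that payoffs may not depend on the signals, and Lemma~\ref{field} is designed to overcome it.

\subsection{Deformed Slopes}

On $V_0\times W_0$ we define
\begin{equation}
h_\theta(v,w)=\begin{cases}(1-\theta)(Pw,Qv)+\theta\,(v,-w),&0\leq\theta\leq1,\\[2pt]
\big((3-2\theta)\,v+(\theta-1)(2-\theta)\,\tau(v),\,-w\big),&1\leq\theta\leq2.\end{cases}
\end{equation}
This is continuous and joins the original slopes to minus the identity. It vanishes only at the origin. For $\theta=0$ this follows from the injectivity of $P$ and $Q$. For $0<\theta\leq1$ the inner product with $(v,-w)$ is $\theta(\|v\|^2+\|w\|^2)$. For $\theta\geq1$ it follows from Lemma~\ref{field}(i).

Choose $\delta>0$ so that the ball $\|z\|\leq2\delta$ lies in the interior of $\mathcal D$. Let $\theta(z)\in[0,2]$ be a continuous function of $\|z\|$ that equals $0$ for $\|z\|\leq\delta$ and $2$ for $\|z\|\geq2\delta$. We split $z=\bar z+z_0$ into its mean $\bar z=(\bar v,\bar w)\in[-1,1]^2$ and its fluctuation $z_0=(v_0,w_0)$, and put
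\begin{equation}\label{deformed}
H(z)=(H_1,H_2)=(\bar w,\bar v)+h_{\theta(z)}(z_0).
\end{equation}
Note that $H(z)=(Pw,Qv)$ for $\|z\|\leq\delta$, and that $H(z)=z$ at $z=\pm(1,1)$.

\begin{lemma}\label{three}
The continuous function $\Delta(z)=\max_{z'\in\mathcal D}\langle H(z),z'-z\rangle\geq0$ vanishes only at $0$ and $\pm(1,1)$.
\end{lemma}

\begin{proof}
Let $\Delta(z)=0$. If $\|z\|\leq2\delta$, then $z$ is interior and $H(z)=0$. The mean and the fluctuation in Eq.~(\ref{deformed}) vanish separately, so $z=0$. Otherwise $H(z)=(\bar w,\bar v)-z_0$, and the choice $z'=\bar z$ gives $\|z_0\|^2\leq0$. Taking $z'$ constant then shows that $\bar z$ is a Nash equilibrium of the coordination game.
\end{proof}

\subsection{Forecasts}

We define \emph{forecasts} recursively. Those of player 1 are maps $\mathcal D\to\R^S$ and those of player 2 are maps $\mathcal D\to\R^T$. The first two are $Pw$ and $Qv$. If $\phi$ is a polynomial in forecasts of player 2, evaluated signal by signal, then $P\phi$ is a forecast of player 1. Likewise, $Q$ turns polynomials in forecasts of player 1 into forecasts of player 2. Let $\mathfrak A_i$ be the uniform closure of the polynomials in forecasts of player $i$. These are algebras with $P\mathfrak A_2\subset\mathfrak A_1$ and $Q\mathfrak A_1\subset\mathfrak A_2$.

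\begin{lemma}\label{forecast}
There are $c_1\in\mathfrak A_1$ and $c_2\in\mathfrak A_2$, both zero for $\|z\|\leq\delta$, with $H=\big(P(w+c_2),\,Q(v+c_1)\big)$.
\end{lemma}

\begin{proof}
Equation~(\ref{inverse}) gives $v=P\pi(QP)Qv\in\mathfrak A_1$, and similarly $w\in\mathfrak A_2$. The bipartite graph of the pairs with $p_{\mu\nu}>0$ is connected, since otherwise one component and its complement would form a factor of rank two. The stochastic matrices $PQ$ and $QP$ are thus irreducible with nonnegative spectrum, and their powers converge to $\E$ (cf.~Ref.~\cite{samet}). The expectation of an element of either algebra therefore lies in both. In particular, both contain $\bar v$, $\bar w$ and all continuous functions of $\|z\|$.

We claim that $\tau(v_0)\in\mathfrak A_1$. We regard $\mathfrak A_1$ as a closed algebra of functions on $\mathcal D\times S$. By the Stone--Weierstrass theorem, it suffices to show that $\tau(v_0)(\mu)=\tau(v_0')(\mu')$ whenever $a(z)(\mu)=a(z')(\mu')$ for all $a\in\mathfrak A_1$. Given such points, the values of $\mathfrak A_1$ and $\mathfrak A_2$ at $z$ form a factor $F$, and their values at $z'$ form a factor $F'$. For $a$ in either algebra, $\E a$ and $\E a^2$ belong to $\mathfrak A_1$ and do not depend on the signal. They hence agree at $z$ and $z'$. In particular, $a(z)=0$ if and only if $a(z')=0$. The rule $\gamma:a(z)\mapsto a(z')$ is therefore a well-defined isomorphism $F\to F'$, and $\gamma v_0=v_0'$. By Lemma~\ref{field}(ii), $\tau(v_0)=a(z)$ for some $a\in\mathfrak A_1$. By (iii), $\tau(v_0')=a(z')$ for the same $a$. This proves the claim.

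It follows that $H_i\in\mathfrak A_i$. Since $H$ takes values in $V\times W$, Eq.~(\ref{inverse}) shows that $c_2=Q\pi(PQ)(H_1-Pw)$ and $c_1=P\pi(QP)(H_2-Qv)$ have the required properties.
\end{proof}

\subsection{The Finite Game}

By Lemma~\ref{three} and compactness, we can fix $0<\epsilon<1/8$ such that $\Delta(z)\leq16\epsilon$ implies one of the following:
\begin{equation}\label{cases}
\|z\|<\delta,\qquad\text{all entries of }H(z)\text{ exceed }\tfrac12,\qquad\text{all entries of }H(z)\text{ are below }-\tfrac12.
\end{equation}
Choose polynomials $\psi_i$ in forecasts of player $i$ that are uniformly within $\epsilon$ of $c_i$. We list the forecasts involved, together with all those needed to define them, as $\xi_1=Pw$, $\xi_2=Qv$, $\xi_3,\dots,\xi_K$. The order is such that each $\xi_j$ with $j\geq3$ is the conditional expectation of a polynomial $\phi_j$ in earlier forecasts of the other player. Let $\mathcal N_i$ be the set of labels of the forecasts of player $i$, and let $M-1$ bound all $|\xi_j|$.

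As is common for eliciting higher-order beliefs \cite{dekel}, we pay for forecasts with a quadratic score. An action of player $i$ consists of a spin and a report $\rho_j$ for each $j\in\mathcal N_i$. The report is taken from a finite grid $G_j\subset[-M,M]$ that comes within $\eta$ of every point of this interval. We evaluate $\phi_j$ and $\psi_i$ at the reports, and put $\phi_1=\beta$ and $\phi_2=\alpha$. The payoffs are
\begin{equation}\label{game}
u_1=\alpha\,[\beta+\kappa(\psi_2)]-\sum_{j\in\mathcal N_1}(\rho_j-\phi_j)^2,\qquad
u_2=\beta\,[\alpha+\kappa(\psi_1)]-\sum_{j\in\mathcal N_2}(\rho_j-\phi_j)^2,
\end{equation}
where $\kappa(u)=0$ for $|u|\leq2\epsilon$ and $\kappa(u)=u$ otherwise. They depend only on the actions.

Each term contains just one coordinate of the player's own action, so an action is optimal if and only if each coordinate is. A report $\rho_j$ is optimal if and only if it is a grid point nearest to the conditional expectation of $\phi_j$.

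Consider any pair of response strategies in which all reports are optimal, and let $z$ be the projection of the mean spins. Every report $\rho_j$ made with positive probability at a signal is then within $O(\eta)$ of the value of $\xi_j(z)$ at that signal. This is clear for $j=1,2$, and follows by induction because polynomials are Lipschitz on $[-M,M]^K$. The constants depend on neither the strategies nor the grids. We fix $\eta$ so small that, at every signal, all realized values of $\psi_i$ are within $2\epsilon$ of $c_i(z)$. Then $\kappa(\psi_i)$ is within $4\epsilon$ of $c_i(z)$, and it is exactly zero when $\|z\|\leq\delta$.

Let $\tilde H\in V\times W$ collect the coefficients of the own spins in the conditional expected payoffs. Lemma~\ref{forecast} now gives
\begin{equation}\label{estimate}
|\tilde H-H(z)|\leq4\epsilon\ \text{ at all signals},\qquad \tilde H=H(z)\ \text{ if }\|z\|\leq\delta.
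\end{equation}

We still have the freedom to position the grids. Suppose that $z=(c,c)$ with $c\in\{-1,0,1\}$. Then $\phi_1$ and $\phi_2$ have conditional expectation $c$ at all signals. We choose $G_1$ and $G_2$ so that each of these three numbers has a unique nearest grid point. The reports $\rho_1$ and $\rho_2$ are then constants determined by $c$, and so is $\phi_3$. Continuing in order, we choose each $G_j$ to avoid ties for the three possible values of $\phi_j$. As a result, for $z=(c,c)$ all optimal reports are unique and independent of the signals.

\subsection{The Response Equilibria}

In a response equilibrium the mean spins maximize the inner product with $\tilde H$. Since $\tilde H\in V\times W$, the point $z$ maximizes it on $\mathcal D$. Equation~(\ref{estimate}) gives $\Delta(z)\leq4\sqrt2\,\epsilon\cdot2\sqrt2=16\epsilon$, so one of the cases in Eq.~(\ref{cases}) applies. In the first case $\tilde H=H(z)$, so $\Delta(z)=0$ and $z=0$. In the other two, all entries of $\tilde H$ have the same strict sign, so all spins equal $+1$ or all equal $-1$.

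In every case $z=(c,c)$ with $c\in\{-1,0,1\}$, and the reports are constant. Player 1 then has the same belief about the opponent's action at all signals, and the outcome is a product. The game therefore does not use $p$.

A Nash equilibrium is a response equilibrium with constant strategies, so there is at most one for each $c$. Conversely, take constant strategies with mean spins $c$ and the corresponding reports. The reports are optimal, so Eq.~(\ref{estimate}) applies and shows that the spins are optimal too. For $c=\pm1$ the equilibrium is strict, hence regular. For $c=0$ the best replies are exactly the two actions in each support. On these supports the payoffs equal $\alpha\beta$, up to terms that depend only on the opponent, so this equilibrium is also regular.

The game in Eq.~(\ref{game}) is thus regular with exactly three Nash equilibria. Lemma~\ref{open} completes the proof of Theorem~\ref{main}.

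\section{Factors of Repeated Devices and Ladders}\label{app:count}

\subsection{Independent Draws}

The conditional expectations of $p^{\otimes k}$ are $P^{\otimes k}$ and $Q^{\otimes k}$. They commute with permutations of the draws, so the symmetric functions form a factor. By Eq.~(\ref{rank}) its rank is the dimension of the symmetric part of $V^{\otimes k}$, which is
\begin{equation}
\binom{r-1+k}{k}=\frac{r-1+k}{k}\binom{r-2+k}{k-1}.
\end{equation}
For $k=k(r)$ the fraction is an even integer, so $p^{\otimes k(r)}$ is universal. With more draws we obtain the same factor by ignoring the extra ones.

For the lower bound, let $|S|=r\leq|T|$ and $k<k(r)$. The condition that a given pair of partitions of $S^k$ and $T^k$ is a factor of $p^{\otimes k}$ is a system of polynomial equations in $p$, once the denominators are cleared. It holds either for all devices or only on a closed set of measure zero. We discard these finitely many null sets, as well as the devices of rank less than $r$. For the remaining $p$, every factor $(\mathcal A,\mathcal B)$ of $p^{\otimes k}$ is a factor of $q^{\otimes k}$ for all devices $q$ on $S\times T$. Since $V=\R^S$, its rank as a factor of $p^{\otimes k}$ is $\dim\mathcal A$. By Theorem~\ref{main}, it remains to show that this number is odd.

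Every positive stochastic matrix of the appropriate shape is a conditional expectation of some $q$. By continuity, $M_1^{\otimes k}\mathcal B\subset\mathcal A$ and $M_2^{\otimes k}\mathcal A\subset\mathcal B$ for all stochastic matrices $M_1$ on $S\times T$ and $M_2$ on $T\times S$. As $|T|\geq|S|$, every stochastic matrix $M$ on $S\times S$ is a product $M_1M_2$, and so $M^{\otimes k}\mathcal A\subset\mathcal A$. This condition is polynomial in $M$. It therefore holds for all linear maps $M$ that fix the constant function $1$.

Choose a basis $1,e_1,\dots,e_{r-1}$ of $\R^S$. Invariance under the rescalings $e_i\mapsto\lambda_ie_i$ splits $\mathcal A$ into a direct sum of subspaces $\mathcal A_{\mathbf n}$. Here $\mathcal A_{\mathbf n}$ lies in the span of the basis tensors in which each $e_i$ occurs $n_i$ times. Invariance under permutations of the $e_i$ shows that $\dim\mathcal A_{\mathbf n}$ is symmetric in $n_1,\dots,n_{r-1}$. With $|\mathbf n|=\sum_in_i$ and $D_j=\sum_{|\mathbf n|=j}\dim\mathcal A_{\mathbf n}$, we obtain
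\begin{equation}
jD_j=\sum_{|\mathbf n|=j}\sum_in_i\dim\mathcal A_{\mathbf n}=(r-1)\sum_{|\mathbf n|=j}n_1\dim\mathcal A_{\mathbf n}.
\end{equation}
Hence $k(r)$ divides $jD_j$. Since $k(r)$ is a power of two, $D_j$ is even for $1\leq j\leq k<k(r)$. Finally $D_0=1$, so $\dim\mathcal A$ is odd. This proves Theorem~\ref{draws}.

\subsection{Ladders}

The ladder draws a uniform edge $\{m-1,m\}$ of the path $0,1,\dots,n$. One player learns its even endpoint and the other its odd endpoint. We describe a pair of partitions as a coloring of the path, with separate colors for even and odd sites, and extend it to $\mathbb Z$ by reflection at $0$ and $n$. The coloring is a factor if and only if the color of each site determines the unordered pair of colors of its neighbors.

In a factor, the colors of two adjacent sites therefore determine all others. If $i$ and $j$ have the same color, then $i+1$ and $j\pm1$ do as well for one choice of the sign. So do $i+l$ and $j\pm l$, for all $l\in\mathbb Z$. The color classes are thus the orbits of the group of isometries of $\mathbb Z$ that preserve the coloring. This group preserves parity and contains the reflections at $0$ and $n$. It hence consists of the maps $i\mapsto\pm i+2dl$ with $l\in\mathbb Z$, for some divisor $d$ of $n$.

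Conversely, the orbits of each such group form a factor, which is the ladder with $d$ states. Its matrix is bidiagonal, of rank $\lceil d/2\rceil$. This is even exactly when $d\equiv0$ or $3\pmod4$. By Theorem~\ref{main}, the ladder fails to be universal if and only if $n$ is divisible neither by $4$ nor by a prime congruent to $3$ modulo $4$. These numbers are exactly the sums of two coprime squares \cite{niven}, which proves the corollary.

\bigskip
\twocolumngrid

\begin{thebibliography}{99}
\bibitem{aumann} R. J. Aumann, J. Math. Econ. \textbf{1}, 67 (1974).
\bibitem{rudov} K. Rudov, F. Sandomirskiy, and L. Yariv, \emph{Extreme equilibria: The benefits of correlation}, arXiv:2604.27258.
\bibitem{draisma} J. Draisma, L. Hoyer, and I. Portakal, \emph{On the dimensions of correlated equilibrium polytopes of generic games}, arXiv:2608.04924.
\bibitem{kizilkale} C. Kizilkale, A. Rodriguez, and R. Vohra, Games Econ. Behav. \textbf{159}, 442 (2026).
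\bibitem{awaya} Y. Awaya and V. Krishna, \emph{Correlated equilibrium: Anything goes}, arXiv:2612.26748.
\bibitem{correia} A. D. Correia and H. T. C. Stoof, \emph{Nash equilibria in the response strategy of correlated games}, arXiv:1809.03860.
\bibitem{azariadis} C. Azariadis and R. Guesnerie, Rev. Econ. Stud. \textbf{53}, 725 (1986).
\bibitem{chiappori} P. A. Chiappori and J. D\'avila, \emph{Cycles and sunspots: The Poincar\'e--Hopf approach}, J. Math. Econ. (1996).
\bibitem{maskin} E. Maskin and J. Tirole, J. Econ. Theory \textbf{43}, 364 (1987).
\bibitem{davila} J. D\'avila, \emph{Multiplicity, instability and sunspots in games}, CARESS Working Paper 01-16 (2001).
\bibitem{harsanyi} J. C. Harsanyi, Int. J. Game Theory \textbf{2}, 235 (1973); E. van Damme, \emph{Stability and Perfection of Nash Equilibria} (Springer, 1991).
\bibitem{gossner} O. Gossner, Games Econ. Behav. \textbf{30}, 44 (2000).
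\bibitem{shapley} L. S. Shapley, Math. Programming Study \textbf{1}, 175 (1974).
\bibitem{gul} F. G\"ul, D. Pearce, and E. Stacchetti, Math. Oper. Res. \textbf{18}, 548 (1993).
\bibitem{monderer} D. Monderer and L. S. Shapley, Games Econ. Behav. \textbf{14}, 124 (1996).
\bibitem{networks} A. D. Correia \emph{et al.}, \emph{Asymmetric games on networks: Towards an Ising-model representation}, arXiv:2011.02739.
\bibitem{chang} K.-C. Chang, \emph{Infinite Dimensional Morse Theory and Multiple Solution Problems} (Birkh\"auser, 1993), Chap.~I.
\bibitem{corvellec} J.-N. Corvellec, J. Math. Anal. Appl. \textbf{196}, 1050 (1995).
\bibitem{hirsch} M. W. Hirsch, \emph{Differential Topology} (Springer, 1976), Chap.~5.
\bibitem{govindan} S. Govindan and R. Wilson, Proc. Natl. Acad. Sci. USA \textbf{102}, 15706 (2005).
\bibitem{oneill} S. Govindan, R. Laraki, and L. Pahl, \emph{O'Neill's theorem for games}, arXiv:2312.03392.
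\bibitem{samet} D. Samet, Games Econ. Behav. \textbf{24}, 131 (1998).
\bibitem{dekel} E. Dekel, D. Fudenberg, and S. Morris, Theor. Econ. \textbf{1}, 275 (2006).
\bibitem{niven} I. Niven, H. S. Zuckerman, and H. L. Montgomery, \emph{An Introduction to the Theory of Numbers}, 5th ed. (Wiley, 1991), Sec.~3.6.
\end{thebibliography}

\end{document}
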